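# REDUCING BASIS PURSUIT DENOISE TO BASIS PURSUIT IN THE REAL-NUMBER MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basis pursuit, basis pursuit denoise, the Lasso, and one-norm penalized least squares each select a point on the same Pareto curve. We ask whether they are equally hard to solve exactly, when the cost may depend on the dimensions but not on the conditioning or bit length of the data. We prove that they are, for real data with the right-hand side in the range of the matrix, in the unit-cost real-number model with square roots. An exact solver for any one of the four problems, or for linear programming, solves the others with polynomially many operations and calls on auxiliary instances. No nondegeneracy is assumed.

The main step is a root-finding algorithm. For an $m$-by-$n$ matrix, it locates a prescribed point on the Pareto curve exactly with $O(m^2n^3\log^2(2mn))$ Lasso solves and polynomially many linear programs, although the curve can have exponentially many pieces. In the same model, the method also reduces every solvable convex quadratic program to polynomially many linear programs.

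**Key words.** basis pursuit, Pareto curve, root finding, linear programming, quadratic programming, strongly polynomial reduction

**AMS subject classifications.** 68Q25, 90C05, 90C20, 90C25

## 1. Four problems on one curve

Given an $m$-by-$n$ matrix $A$ and an $m$-vector $b$, sparse solutions of $Ax\approx b$ are commonly sought through one of the problems

$$
\begin{aligned}
&(\mathrm{BP}) &&\text{minimize } \|x\|_1 \ \text{ subject to } Ax=b,\\
&(\mathrm{BP}_\sigma) &&\text{minimize } \|x\|_1 \ \text{ subject to } \|Ax-b\|_2\le\sigma,\\
&(\mathrm{QP}_\lambda) &&\text{minimize } \|Ax-b\|_2^2+\lambda\|x\|_1,\\
&(\mathrm{LS}_\tau) &&\text{minimize } \|Ax-b\|_2 \ \text{ subject to } \|x\|_1\le\tau .
\end{aligned}
$$

Basis pursuit (BP) is a linear program. The penalized problem $(\mathrm{QP}_\lambda)$ and the Lasso $(\mathrm{LS}_\tau)$ are quadratic programs. Basis pursuit denoise $(\mathrm{BP}_\sigma)$ is a second-order cone program.

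Let $\phi(\tau)$ be the optimal value of $(\mathrm{LS}_\tau)$. Its graph is the *Pareto curve*. Van den Berg and Friedlander [3] show that $\phi$ is convex and differentiable up to its first zero, and they solve $(\mathrm{BP}_\sigma)$ by applying Newton's method to

$$\phi(\tau)=\sigma. \tag{1.1}$$

They point out that the last three problems share solutions when their parameters match, but that the matching parameters are generally not available in advance.

### 1.1. Exact equivalence

Are the four problems also equivalent computationally? Root finding matches the parameters only in the limit. To finish exactly, one must identify the piece of the curve that contains the root. There can be exponentially many pieces, and they can be arbitrarily short. It is even less clear that a solver for (BP), which finds only the endpoint of a Pareto curve, can find points in the interior of one.

We show that all of these conversions can be made at a cost that depends only on the dimensions.

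**THEOREM 1.1.** *Consider linear programming and the four problems above, the latter under Assumption 1.2. In the real-number model with square roots, each of these five problems can be solved exactly using an exact solver for any one of the others. The number of operations, the number of calls, and the dimensions of the instances passed to the solver are bounded by polynomials in the input dimensions. Square roots are needed only when the problem being solved is* $(\mathrm{BP}_\sigma)$.

The auxiliary instances generally have matrices other than $A$. The theorem implies that, in this model, basis pursuit denoise has a polynomial algorithm if and only if linear programming has one. Without square roots, the latter question is Smale's ninth problem [13], which we do not settle.

### 1.2. Approach

The argument has four parts.

*Pareto curve (section 2).* One Lasso solve reveals an entire arc of the curve. Either the arc contains the root of (1.1), or we may move to its nearer endpoint. That endpoint is a rational function of the data of low degree, however the solve was chosen.

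*Counting scales (section 3).* A sequence of small positive values of such functions, each at most the square of its predecessor, has polynomial length. Quadratic convergence therefore forces termination. This already bounds the cost of an exact version of Newton's method, but with a term that depends on conditioning.

*Extrapolating bounds (section 4).* To remove that term, we maintain upper bounds on the optimal variables and dual slacks. We guess that each bound can shrink again by the factor by which it has recently shrunk. A correct guess squares the relative error. A wrong guess shows that some bound has covered half the distance, on a logarithmic scale, to its true value. The count of section 3 limits both events.

*The reductions (sections 5–7).* We apply this scheme first to root finding and then to the Lasso itself. A short argument reduces linear programming to each of the four problems.

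### 1.3. Assumption and model

**ASSUMPTION 1.2.** *The data are real, $0\ne b\in\operatorname{range}(A)$, $0<\sigma<\|b\|_2$, and $\lambda,\tau>0$.*

In the *real-number model*, the four arithmetic operations and comparisons are exact and have unit cost. We say explicitly when square roots are allowed. A solver may return any optimal solution. A linear programming solver also reports infeasibility or unboundedness. If the feasible set has a vertex, we may assume that it returns an optimal vertex, since Gaussian elimination converts any optimal solution into one.

We write $e$ for a vector of ones and $a_j$ for the columns of $A$. Vector inequalities are componentwise.

### 1.4. Related work

*Homotopy.* The homotopy method [11] solves all four problems exactly by following the solution path. Mairal and Yu [9] show that this path can have $(3^n+1)/2$ linear pieces.

*Root finding.* The analysis in [3] gives local convergence rates. Aravkin et al. [2] prove that inexact Newton and secant methods reach accuracy $\epsilon$ in $O(\log(C/\epsilon))$ subproblems, where $C$ depends on the data. Li, Sun, and Yuan [8] prove fast local convergence of a secant method based on $(\mathrm{QP}_\lambda)$. These results do not bound the work needed for an exact solution in terms of $m$ and $n$. Megiddo's parametric search [10] gives such bounds for other problems, but it restricts how the inner algorithm may operate on the parameter.

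*Linear and quadratic programming.* De Loera, Haddock, and Rademacher [6] reduce rational linear programming, in strongly polynomial time, to finding the minimum-norm point of a simplex. Section 7 is an elementary counterpart of that reduction. The other direction is the substance of this paper. Granot and Skorin-Kapov [7] solve strictly convex quadratic programs with an operation count that still depends on the matrix entries, and Végh [16] gives a strongly polynomial algorithm for separable quadratic flow problems. We know of no earlier reduction of $(\mathrm{BP}_\sigma)$ to quadratic programming, or of convex quadratic programming to linear programming, whose cost is polynomial in the dimensions alone.

*Sources of the method.* Lemma 3.2 is a multiplicative analogue of a lemma of Goemans, used by Radzik [12] and Dadush et al. [5], on geometrically decreasing signed sums. Its proof adapts a pigeonhole argument of the kind Strassen [14] uses for rapidly growing coefficients. Coordinatewise maxima over near-optimal solutions form the max central path of Allamigeon et al. [1]. Charging iterations to events that the algorithm cannot identify follows the crossover analysis of Vavasis and Ye [15].

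## 2. The Pareto curve

Let $\tau_{\rm BP}$ be the optimal value of (BP). The optimal residual $r_\tau=b-Ax_\tau$ of $(\mathrm{LS}_\tau)$ is unique and continuous in $\tau$. Put $\mu_\tau=\|A^Tr_\tau\|_\infty$.

We use the following facts from [3, Theorem 2.1]. On $[0,\tau_{\rm BP}]$, the function $\phi$ is convex and decreases strictly from $\|b\|_2$ to $0$, and $\|x_\tau\|_1=\tau$. In the interior, $\phi'(\tau)=-\mu_\tau/\phi(\tau)$.

Thus (1.1) has a unique root $\tau_\sigma$, and any Lasso solution at $\tau_\sigma$ solves $(\mathrm{BP}_\sigma)$. We write $r_*$ and $\mu_*$ for $r_\tau$ and $\mu_\tau$ at this root. Every residual $r=b-Ax$ lies in the range of $A$, so

$$r\neq0\quad\Longrightarrow\quad A^Tr\ne0 . \tag{2.1}$$

### 2.1. Arcs and knots

Let $x$ solve $(\mathrm{LS}_\tau)$, where $0<\tau<\tau_{\rm BP}$. Let $S$ be its support and $z=\operatorname{sgn}(x_S)$. Optimality gives $A_S^Tr_\tau=\mu_\tau z$, with $\mu_\tau>0$.

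If $A_Sh=0$ for some $h\ne0$, then $z^Th=0$. We can therefore move along $h$ until an entry vanishes, without changing the residual or the one-norm. After at most $n$ such moves, $H=A_S^TA_S$ is invertible.

Define $x(\mu)$, supported on $S$, and its residual by

$$x_S(\mu)=H^{-1}(A_S^Tb-\mu z),\qquad r(\mu)=b-Ax(\mu). \tag{2.2}$$

Then $x(\mu_\tau)=x$ and $A_S^Tr(\mu)=\mu z$. Consider the interval

$$I=\{\mu\ge0 : z_ix_i(\mu)\ge0\ \ (i\in S),\quad |a_j^Tr(\mu)|\le\mu\ \ (1\le j\le n)\}. \tag{2.3}$$

On $I$, the norm $\|x(\mu)\|_1=z^Tx_S(\mu)$ is affine and strictly decreasing, so $I$ is compact. For positive $\mu\in I$, the vector $x(\mu)$ has a nonzero residual and satisfies the Lasso optimality conditions at its own one-norm. If $0\in I$, then $r(0)=0$ by (2.1), and $\|x(0)\|_1=\tau_{\rm BP}$ by continuity.

We call $\{\|x(\mu)\|_1:\mu\in I\}\subseteq[0,\tau_{\rm BP}]$ an *arc*. It may be a single point. The *knots* are the endpoints of all arcs, together with $0$ and $\tau_{\rm BP}$.

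### 2.2. Probes

**LEMMA 2.1.** *Let $0<\tau<\tau_{\rm BP}$. One solve of $(\mathrm{LS}_\tau)$ and polynomially many operations yield either*

(a) *an exact solution of $(\mathrm{BP}_\sigma)$, using one square root; or*

(b) *a knot $\tau'\ne\tau_\sigma$ in the closed interval between $\tau$ and $\tau_\sigma$, together with $r_{\tau'}$.*

*Proof.* Compute the arc constructed above, and compare $\sigma^2$ with the squared residual norms at its endpoints. If the arc misses $\tau_\sigma$, return the nearer endpoint. Otherwise solve

$$\|r(\mu)\|_2^2=\|r(0)\|_2^2+\mu^2z^TH^{-1}z=\sigma^2$$

for $\mu>0$, and return $x(\mu)$. ∎

We call this procedure a *probe* at $\tau$.

## 3. Counting scales

### 3.1. Simple numbers

Fix a vector $a\in\mathbb R^d$ and an integer $s\ge1$. A real number is *$s$-simple* if it equals $P(a)/Q(a)$, where $Q(a)\neq0$ and $P,Q$ are integer polynomials, each of degree at most $s$ and with absolute coefficient sum at most $2^s$.

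A sum, product, or quotient of an $s$-simple and an $s'$-simple number is $(s+s'+1)$-simple. Clearing denominators shows that a $k$-by-$k$ determinant of $s$-simple numbers is $k^2(s+1)$-simple. By Cramer's rule, the vertices and any finite optimal value of a linear program with $s$-simple data are $s'$-simple, where $s'$ is polynomial in $s$ and the dimensions.

We say just *simple* when $s$ is bounded by a fixed polynomial in the input dimensions. This property survives a bounded number of nested linear systems or linear programs.

**LEMMA 3.1.** *With $a=(A,b,\sigma,\mu_*)$, every knot $\tau$ and the entries of its residual $r_\tau$ are simple. So are the entries of some solution $x^*$ of $(\mathrm{BP}_\sigma)$.*

*Proof.* An endpoint of (2.3) is the zero of one of its nonconstant affine constraints. It is therefore simple, and we substitute it in (2.2). The knot $\tau_{\rm BP}$ is the value of a linear program, and the residuals at $0$ and $\tau_{\rm BP}$ are $b$ and $0$. Finally, take $x^*=x(\mu_*)$ on an arc through $\tau_\sigma$. ∎

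The vector $a$ is used only in the analysis. No algorithm needs to know $\mu_*$.

### 3.2. Repeated squaring

**LEMMA 3.2.** *If $g_1,\dots,g_N$ are $s$-simple, with $0<g_1\le\frac12$ and $0<g_{k+1}\le g_k^2$, then $N=O(d\log(2ds))$. The implied constant is absolute.*

*Proof.* For $J\subseteq\{1,\dots,N\}$, put $g_J=\prod_{k\in J}g_k$. Order the subsets by $\sum_{k\in J}2^k$. The ratio of each $g_J$ to its predecessor has the form

$$g_k/(g_1\cdots g_{k-1}),$$

which is at most $g_1\le\frac12$ by induction on $k$. Each $g_J$ therefore exceeds the sum of all later ones. Consequently the $2^{2^N}$ families $\mathcal F$ of subsets give distinct sums $\sum_{J\in\mathcal F}g_J$.

Write $g_k=P_k(a)/Q_k(a)$. The polynomials

$$\sum_{J\in\mathcal F}\ \prod_{k\in J}P_k\prod_{k\notin J}Q_k$$

have distinct values at $a$, so they are distinct. They have degree at most $Ns$ and integer coefficients of magnitude at most $2^{N+Ns}$. There are at most $(Ns+1)^d$ available monomials and at most $2^{4Ns}$ choices for each coefficient. Hence

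$$2^N\le4Ns(Ns+1)^d\le(4Ns)^{d+1},$$

which gives the bound. ∎

### 3.3. Newton's method

The lemma applies directly to the iteration of [3], once each Newton step is followed by a probe. Put $\alpha=\max_j\|a_j\|_2$ and $\kappa=\alpha\|b\|_2/\mu_*\ge1$.

**THEOREM 3.3.** *Start at $\tau_0=0$. At each step, probe the Newton point*

$$\tau_k+(\phi(\tau_k)-\sigma)\,\phi(\tau_k)/\mu_{\tau_k},$$

*and let $\tau_{k+1}$ be the knot returned. This method solves $(\mathrm{BP}_\sigma)$ exactly within $O(mn\log(2mn)+\log\kappa)$ probes.*

*Proof.* The function $f=(\phi^2-\sigma^2)/2$ is convex, with $f'(\tau)=-\mu_\tau$. For $\tau<\tau'$, the optimality conditions give

$$\|r_\tau-r_{\tau'}\|_2^2=(r_\tau-r_{\tau'})^TA(x_{\tau'}-x_\tau)\le(\mu_\tau-\mu_{\tau'})(\tau'-\tau).$$

Since $\mu_\tau-\mu_{\tau'}\le\alpha\|r_\tau-r_{\tau'}\|_2$, the derivative $f'$ is $\alpha^2$-Lipschitz.

Write $f_k=f(\tau_k)$ and $\mu_k=\mu_{\tau_k}$. By convexity, the Newton point does not pass $\tau_\sigma$. Also $(\phi-\sigma)\phi\ge f$. Until termination, therefore, $\tau_k+f_k/\mu_k\le\tau_{k+1}<\tau_\sigma$. Convexity and the Lipschitz bound now give, respectively,

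$$\frac{f_{k+1}}{f_k}+\frac{\mu_{k+1}}{\mu_k}\le1,\qquad f_{k+1}\le\frac{\alpha^2f_k^2}{2\mu_*^2}.$$

The first inequality, familiar from [12], implies $f_{k+1}\mu_{k+1}\le f_k\mu_k/4$. The positive simple numbers $g_k=\alpha^2f_k/\mu_*^2$ thus satisfy

$$g_k\le\tfrac12\,4^{-k}\kappa^3,\qquad g_{k+1}\le g_k^2 .$$

Lemma 3.2 applies from step $\lceil\frac32\log_2\kappa\rceil$ onward. ∎

If $A$ has orthonormal rows, then $\kappa\le\sqrt n\,\|b\|_2/\sigma$. In general $\kappa$ is unbounded for fixed $m$ and $n$, so Theorem 1.1 needs another source of quadratic convergence.

## 4. Extrapolating bounds

We describe the scheme abstractly, because it is used twice.

### 4.1. The setting

Let $u^*,v^*\in\mathbb R^p$ be fixed, unknown, and nonnegative. In the applications they are optimal variables and dual slacks. A *state* includes a *gap* $\gamma>0$ and a vector $\xi\in[0,\infty]^p$ such that

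$$u_i^*\le\xi_i\quad\text{and}\quad \xi_iv_i^*\le\gamma\qquad(1\le i\le p), \tag{4.1}$$

with the convention $\infty\cdot0=0$.

We assume that two routines are available, for some integer $K\ge1$. Either routine may instead stop with an exact solution of the underlying problem.

- HALVE replaces the current state by one with at most half the gap.
- GUESS takes positive vectors $\widehat U,\widehat V$ with a common product $\widehat U_i\widehat V_i=\theta$. It either returns a state with gap at most $K\theta$, or fails and leaves the state unchanged. It does not fail if $u^*\le\widehat U$ and $v^*\le\widehat V$.

We also assume the following, for some $a\in\mathbb R^d$ and some $s$.

**(S)** The entries of $u^*$ and $v^*$ and all gaps are $s$-simple. For each finite $\xi_i$ of each state, the interval $[\xi_i^2/2,\xi_i^2]$ contains an $s$-simple number.

### 4.2. The algorithm

We maintain positive bounds $U\ge u^*$ and $V\ge v^*$ with $U_iV_i=\gamma$ for all $i$. On receiving a state $(\gamma',\xi')$ with $\gamma'\le\gamma$, we set

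$$U_i'=\max\{\min(\xi_i',U_i),\ U_i\gamma'/\gamma\},\qquad V_i'=\gamma'/U_i'. \tag{4.2}$$

The first term of the maximum is at least $u_i^*$. Each term, multiplied by $v_i^*$, is at most $\gamma'$. Hence the new bounds are valid. Moreover $U_i\gamma'/\gamma\le U_i'\le U_i$, so neither $U$ nor $V$ increases.

---

**Algorithm 1: Extrapolation of bounds.**

Input: a state $(\gamma,\xi)$ with $0<\xi_i<\infty$ for all $i$.

1. Set $U_i\leftarrow\xi_i$ and $V_i\leftarrow\gamma/\xi_i$.
2. Set $(U^0,V^0,\gamma^0)\leftarrow(U,V,\gamma)$. [begin a phase]
3. While $\gamma>\gamma^0/(32K)$, call HALVE and update by (4.2).
4. Call GUESS with $\widehat U_i=4U_i^2/U_i^0$ and $\widehat V_i=4V_i^2/V_i^0$. [extrapolate]
5. If it succeeds, update by (4.2) and go to step 4. Otherwise go to step 2.

---

**THEOREM 4.1.** *Under the assumptions of section 4.1, Algorithm 1 stops with an exact solution after $O(pd^2\Lambda^2)$ calls to the two routines, where $\Lambda=\log(2pdsK)$.*

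*Proof.* We first bound the length of a phase. Step 3 makes $O(\log(2K))$ calls, after which

$$g:=16K\gamma/\gamma^0\le\tfrac12 .$$

In step 4 we have $\theta=16\gamma^2/\gamma^0$. A success therefore replaces $g$ by a positive number at most $g^2$, and in particular reduces the gap. These numbers are $O(s+\log K)$-simple. By Lemma 3.2, a phase makes $O(d\Lambda)$ calls.

Next we bound the number of phases completed within the first $T$ calls. Write $w^*=(u^*,v^*)$ and $W=(U,V)$. A phase ends with a failure, so at that moment

$$w_j^*>4W_j^2/W_j^0$$

for some $j\le2p$. Charge the phase to one such $j$. Then $w_j^*>0$, and the ratio $\rho=w_j^*/W_j\in(0,1]$ is nondecreasing throughout the algorithm. The displayed inequality says that its value $\rho^0$ at the start of the phase satisfies $\rho^0<\rho^2/4$.

List the values of $\rho$ at the ends of the phases charged to $j$ in *reverse* chronological order, as $\rho_1,\rho_2,\dots$. Monotonicity gives

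$$0<\rho_{k+1}<\rho_k^2/4 .$$

By (4.2), each $U_i$ is a positive finite $\xi_i$ from some state, multiplied by at most $T$ ratios of gaps. Also $V_i=\gamma/U_i$. Condition (S) therefore supplies an $O(Ts)$-simple number $g_k\in[\rho_k^2/4,\rho_k^2/2]$. These numbers satisfy $g_1\le\frac12$ and

$$0<g_{k+1}\le\rho_{k+1}^2/2<\rho_k^4/32\le g_k^2 .$$

By Lemma 3.2, each $j$ is charged $O(d(\Lambda+\log T))$ times.

Combining the two counts, any run of $T$ calls satisfies

$$T=O\big(pd^2\Lambda(\Lambda+\log T)\big).$$

Hence $T=O(pd^2\Lambda^2)$. The algorithm must therefore stop, and it stops only with an exact solution. ∎

## 5. Root finding

**THEOREM 5.1.** *Under Assumption 1.2, $(\mathrm{BP}_\sigma)$ can be solved exactly with*

(a) *$O(m^2n^3\log^2(2mn))$ exact solves of $(\mathrm{LS}_\tau)$, all with the given $A$ and $b$;*

(b) *$O(m^2n^4\log^2(2mn))$ linear programs with $O(m+n)$ variables and constraints; and*

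(c) *polynomially many arithmetic operations, comparisons, and square roots.*

We prove this by constructing the states and routines of section 4.

Put $p=2n$ and $B=[A\ \ {-A}]$. In this section, $r(u)=b-Bu$ for $u\ge0$. Let $u^*$ list the positive and negative parts of the solution $x^*$ from Lemma 3.1, and let

$$v^*=e-B^Tr_*/\mu_*\in[0,2]^p .$$

Both vectors have simple entries. Optimality gives $e^Tu^*=\tau_\sigma$ and $(u^*)^Tv^*=0$.

Write $F(u)=(\|r(u)\|_2^2-\sigma^2)/2$. For every $u\ge0$,

$$0\le u^Tv^*=e^Tu-\tau_\sigma+\frac{r_*^T(r(u)-r_*)}{\mu_*}\le e^Tu-\tau_\sigma+\frac{F(u)}{\mu_*}. \tag{5.1}$$

### 5.1. States from brackets

A *bracket* is a pair of knots $\tau_L<\tau_\sigma<\tau_R$, with their residuals. We assign it the gap

$$\gamma=(m+1)(\tau_R-\tau_L),$$

which is simple by Lemma 3.1.

**LEMMA 5.2.** *Given a bracket, one square root and $p$ linear programs produce a vector $\xi$ satisfying (4.1) and (S).*

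*Proof.* Let $u_R$ list the positive and negative parts of a Lasso solution at $\tau_R$, and put $r_R=r(u_R)$. Set $\delta=-F(u_R)>0$ and $R=\sqrt{2\delta}$. Define

$$\mathcal Q=\{u\ge0:\ e^Tu\le\tau_R,\ \ r_R^T(r(u)-r_R)\le\delta,\ \ \|r(u)-r_R\|_\infty\le R\},$$

and let $\xi_i=\max_{u\in\mathcal Q}u_i$. We use the expansion

$$F(u)=-\delta+r_R^T(r(u)-r_R)+\tfrac12\|r(u)-r_R\|_2^2 .$$

At $u=u^*$ the left side vanishes, and the middle term is nonnegative by the optimality of $u_R$. Hence $u^*\in\mathcal Q$, and $u^*\le\xi$.

The expansion also gives $F\le m\delta$ on $\mathcal Q$. Applying (5.1) to $u_R$ gives $\delta/\mu_*\le\tau_R-\tau_\sigma$. Applying it to $u\in\mathcal Q$ then gives

$$u^Tv^*\le(m+1)(\tau_R-\tau_\sigma)\le\gamma .$$

Thus $\xi_iv_i^*\le\gamma$, which proves (4.1).

For (S), write $\mathcal Q=\{u\ge0: Cu\le c+Rc'\}$, where $C$ and $c$ are simple and $c'$ is a zero-one vector. The dual feasible set of the program defining $\xi_i$ does not involve $R$. It therefore has a simple optimal vertex $y\ge0$, and

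$$\xi_i=\beta_0+\beta_1R,\qquad \beta_0=y^Tc,\quad\beta_1=y^Tc'\ge0 .$$

Since $Cu_R\le c$, weak duality gives $\beta_0\ge0$. The simple number $\beta_0^2+2\delta\beta_1^2$ thus lies in $[\xi_i^2/2,\xi_i^2]$. ∎

For the initial state, compute $\tau_{\rm BP}$ by linear programming. Take the bracket $(0,\tau_{\rm BP})$ and $\xi=\tau_{\rm BP}e$. Then (S) holds, and so does (4.1) because $v^*\le2e$.

HALVE probes the midpoint of the bracket, replaces the appropriate endpoint by the knot returned, and applies Lemma 5.2.

### 5.2. Testing a guess

Given $\widehat U,\widehat V$ with common product $\theta$, consider the polyhedron

$$\mathcal G=\{(u,\mu):\ 0\le u\le\widehat U,\quad 0\le\mu e-B^Tr(u)\le\mu\widehat V\}.$$

Its points lie close to the Pareto curve in the horizontal direction. If the guess is correct, a single line segment in $\mathcal G$ can stand in for all the arcs near the root.

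**LEMMA 5.3.** *If $u^*\le\widehat U$ and $v^*\le\widehat V$, then two linear programs and at most one square root produce a number $t$ with $|t-\tau_\sigma|\le p\theta$.*

*Proof.* Let $(u,\mu)\in\mathcal G$ have $r(u)\ne0$. We claim that

$$u'\ge0,\quad\|r(u')\|_2\le\|r(u)\|_2\quad\Longrightarrow\quad e^Tu'\ge e^Tu-p\theta. \tag{5.2}$$

Indeed, $\mu\ge\|A^Tr(u)\|_\infty>0$ by (2.1). The vector $v=e-B^Tr(u)/\mu$ satisfies $0\le v\le\widehat V$, so $u^Tv\le p\theta$. Moreover,

$$0\le (u')^Tv=u^Tv+e^T(u'-u)+r(u)^T\big(r(u')-r(u)\big)/\mu .$$

The last term is nonpositive by the Cauchy–Schwarz inequality. This proves (5.2).

Now minimize and maximize $e^Tu$ over $\mathcal G$, and join the two solutions by a segment. Since $(u^*,\mu_*)\in\mathcal G$, the segment contains a point whose first component $u^\circ$ has $e^Tu^\circ=\tau_\sigma$. Necessarily $\|r(u^\circ)\|_2\ge\sigma$.

Among the points of the segment with $\|r(u)\|_2\ge\sigma$, choose one that minimizes $\|r(u)\|_2$, and call its first component $\hat u$. This requires only minimizing a univariate quadratic or solving a quadratic equation. We have

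$$\|r(u^*)\|_2\le\|r(\hat u)\|_2\le\|r(u^\circ)\|_2 .$$

Set $t=e^T\hat u$. Applying (5.2) to $(u,u')=(\hat u,u^*)$ gives $\tau_\sigma\ge t-p\theta$. Applying it to $(u^\circ,\hat u)$ gives $t\ge\tau_\sigma-p\theta$. ∎

GUESS attempts this computation and fails if it cannot be completed. Otherwise it probes those of the points $t\pm p\theta$ that lie strictly inside the current bracket, and tightens the bracket with the knots returned. If the new bracket has length at most $2p\theta$, it returns the state given by Lemma 5.2. If not, it restores the old state and fails. By Lemmas 2.1 and 5.3, a correct guess never fails. We may take $K=2p(m+1)$.

*Proof of Theorem 5.1.* Apply Theorem 4.1 with $p=2n$ and $d=mn+m+2$. Both $s$ and $K$ are polynomial in $m$ and $n$, so there are $O(m^2n^3\log^2(2mn))$ calls. Each uses at most two probes and $p+2$ linear programs. ∎

## 6. Solving the Lasso problem by linear programming

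It remains to evaluate $\phi$ with a linear programming solver. We treat a more general complementarity problem. Let $M$ be $p$-by-$p$ and $L$ be $m$-by-$p$, with $m\ge1$ and $M+M^T=2L^TL$. For $q\in\mathbb R^p$, define

$$\mathcal P=\{w=(u,v)\ge0:\ v=Mu+q\},\qquad G(w)=u^Tv .$$

A *solution* is a point of $\mathcal P$ at which $G$ vanishes.

**THEOREM 6.1.** *Given $M$, $L$, and $q$ for which a solution exists, one can be found with a number of arithmetic operations, comparisons, and linear programs that is polynomial in $m$ and $p$. The linear programs have polynomial dimensions, and no square roots are used.*

Here the data vector is $a=(M,L,q)$. The zero entries of a solution define a face of $\mathcal P$ consisting of solutions. We may therefore fix a solution $w^*=(u^*,v^*)$ that is a vertex, and hence simple.

For $w,\hat w\in\mathcal P$, direct expansion gives

$$G(w)=\ell_{\hat w}(w)+\|L(u-\hat u)\|_2^2,\qquad \ell_{\hat w}(w):=\hat u^Tv+\hat v^Tu-G(\hat w). \tag{6.1}$$

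The function $\ell_{\hat w}$ is affine and is at least $-G(\hat w)$ on $\mathcal P$. Consequently

$$\ell_{\hat w}(w^*)\le0,\qquad\|L(u^*-\hat u)\|_2^2\le G(\hat w). \tag{6.2}$$

### 6.1. States from feasible points

**LEMMA 6.2.** *Given any $w'\in\mathcal P$, at most $p+2$ linear programs produce either a solution or a state with gap $\gamma\le4m^3p^2G(w')$. The gap and all finite $\xi_i$ are simple, whether or not $w'$ is.*

*Proof.* We first round to a vertex. Over the face of $\mathcal P$ on which $w_j=0$ whenever $w_j'=0$, minimize $\sum_{w_j'>0}w_j/w_j'$. Let $\hat w$ be an optimal vertex. The optimal value is at most $2p$, so the arithmetic–geometric mean inequality gives $\hat u_i\hat v_i\le p^2u_i'v_i'$ for every $i$. Hence $G(\hat w)\le p^2G(w')$.

Next let $(\tilde w,R)$ be an optimal vertex of

$$\text{minimize } R\quad\text{subject to}\quad w\in\mathcal P,\quad\ell_{\hat w}(w)\le0,\quad\|L(u-\hat u)\|_\infty\le R .$$

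By (6.2), this program is feasible and $R^2\le G(\hat w)$. By (6.1), $G(\tilde w)\le mR^2$. If $R=0$, return the solution $\tilde w$. Otherwise define

$$\mathcal Q=\{w\in\mathcal P:\ \ell_{\tilde w}(w)\le0,\ \ \|L(u-\tilde u)\|_\infty\le mR\},$$

$$\gamma=4m^3R^2,\qquad\xi_i=\sup_{w\in\mathcal Q}u_i .$$

Applying (6.2) at $\tilde w$ shows that $w^*\in\mathcal Q$. By (6.1), $G\le m^3R^2$ on $\mathcal Q$. For $w\in\mathcal Q$, the midpoint of $w$ and $w^*$ also lies in $\mathcal Q$, so

$$u^Tv^*\le4\,G\big((w+w^*)/2\big)\le\gamma .$$

This proves (4.1). The bound on $\gamma$ follows from $R^2\le p^2G(w')$.

Finally, $\hat w$ is a vertex of $\mathcal P$ and is therefore simple. Only two further levels of linear programs separate it from $\gamma$ and $\xi$. ∎

### 6.2. The two routines

*Proof of Theorem 6.1.* Find a point of $\mathcal P$ and apply Lemma 6.2 to obtain a first state. If $\xi_i=0$, then $u_i^*=0$. If $\xi_i=\infty$, then $v_i^*=0$. Call these indices *settled*, and record the corresponding equations $u_i=0$ or $v_i=0$.

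If every index is settled, any point of $\mathcal P$ satisfying these equations is a solution. Otherwise run Algorithm 1 on the unsettled indices, with the following routines.

GUESS seeks $w'\in\mathcal P$ that satisfies the recorded equations, and has $u_i'\le\widehat U_i$ and $v_i'\le\widehat V_i$ at the unsettled indices. It fails if there is none, which cannot happen for a correct guess. Otherwise $G(w')\le p\theta$, and Lemma 6.2 gives a solution or a state with gap at most $K\theta$, where $K=4m^3p^3$.

HALVE uses $\tilde w$, $R$, and $\mathcal Q$ from the current state. Let $\psi$ be the piecewise linear interpolant of $t^2$ on $[-mR,mR]$ with mesh $h=R/(mp)$. It is convex, has $2m^2p$ pieces, and satisfies $t^2\le\psi(t)\le t^2+h^2/4$. By linear programming, find a minimizer $w'$ over $\mathcal Q$ of

$$\ell_{\tilde w}(w)+\sum_{k=1}^m\psi\big([L(u-\tilde u)]_k\big).$$

By (6.1), this objective lies between $G(w)$ and $G(w)+mh^2/4$. Comparison with $w^*$ gives $G(w')\le mh^2/4$. Lemma 6.2 now yields a solution or a state with gap at most

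$$m^4p^2h^2=m^2R^2\le\gamma/2 .$$

Condition (S) holds by Lemma 6.2, and $d$, $s$, and $K$ are polynomial in $m$ and $p$. Theorem 4.1 completes the proof. ∎

**COROLLARY 6.3.** *In the real-number model, every quadratic program*

$$\text{minimize } \tfrac12\|Du\|_2^2+c^Tu\quad\text{subject to}\quad Eu\ge h,\ \ u\ge0$$

*that has an optimal solution can be solved exactly with polynomially many operations and linear programs of polynomial dimensions. In particular, this holds for $(\mathrm{LS}_\tau)$ and $(\mathrm{QP}_\lambda)$.*

*Proof.* The optimality conditions form a complementarity problem (see [4, section 1.2]) with

$$M=\begin{bmatrix}D^TD&-E^T\\E&0\end{bmatrix},\qquad q=\begin{bmatrix}c\\-h\end{bmatrix},\qquad L=[D\ \ 0].$$

Theorem 6.1 applies. For $(\mathrm{LS}_\tau)$, take $D=B$, $c=-B^Tb$, $E=-e^T$, and $h=-\tau$. For $(\mathrm{QP}_\lambda)$, take $D=B$ and $c=\frac\lambda2e-B^Tb$, and omit $E$. ∎

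If the quadratic term is instead given by a positive semidefinite matrix, a Cholesky factorization supplies $D$ once square roots are allowed.

## 7. The converse reductions

**LEMMA 7.1.** *A linear program can be solved with polynomially many operations and calls to an exact solver for any one of the four problems. The instances have polynomial dimensions and satisfy Assumption 1.2.*

*Proof.* First consider the task of finding $y$ with

$$y\ge0,\qquad e^Ty=1,\qquad Cy=0, \tag{7.1}$$

or deciding that there is none. Put

$$A=\begin{bmatrix}e^T\\C\end{bmatrix},\qquad b=(1,0,\dots,0)^T .$$

If $b\notin\operatorname{range}(A)$, then (7.1) is infeasible. Otherwise, observe that every $x$ satisfies

$$\|Ax-b\|_2\ge1-e^Tx\ge1-\|x\|_1,$$

and that equality throughout forces $x\ge0$ and $Cx=0$.

Suppose that (7.1) is feasible. Then the Pareto curve is the line $\phi(\tau)=1-\tau$ on $[0,1]$, and every solution of (BP) satisfies (7.1). With $\sigma=\tau=\frac12$ and $\lambda=1$, every solution $x$ of the other three problems has $\|x\|_1=\|Ax-b\|_2=\frac12$, so $2x$ satisfies (7.1). One call, followed by a check of the answer, therefore settles (7.1).

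Next, solving $Ey=h$, $y\ge0$ amounts to finding a nonnegative vector with positive last coordinate in the subspace $\mathcal N=\{(y,t):Ey=th\}$. Use (7.1) to find a nonzero nonnegative $w\in\mathcal N$. If there is none, the system is infeasible. If the last coordinate of $w$ is positive, we are done.

Otherwise, project $\mathcal N$ by deleting the coordinates in the support of $w$, and recurse. A suitable vector in $\mathcal N$ projects to a suitable vector. Conversely, a suitable vector in the projection lifts to $\mathcal N$, and adding a large enough multiple of $w$ makes the lift nonnegative. Each round deletes at least one coordinate.

Finally, apply this feasibility procedure to the constraints of the linear program and to its primal-dual optimality system. This gives an optimal solution or detects infeasibility or unboundedness. ∎

*Proof of Theorem 1.1.* Problem (BP) is a linear program. Corollary 6.3 reduces $(\mathrm{LS}_\tau)$ and $(\mathrm{QP}_\lambda)$ to linear programming. Together with Theorem 5.1, it does the same for $(\mathrm{BP}_\sigma)$. Lemma 7.1 reduces linear programming to each of the four problems. Composing these reductions proves the theorem, and only Theorem 5.1 uses square roots. ∎

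## 8. Looking ahead

The reductions use exact subproblem solutions and have large exponents, so they are not proposed as practical solvers. Their linear programs also need not retain any special structure of $A$. We do not know whether probes of the original Pareto curve alone, with polynomial work between probes, can achieve a polynomial bound without the term $\log\kappa$ of Theorem 3.3.

The method of [3] also handles complex data. There the one-norm ball is not polyhedral, and the constructions of sections 2, 5, and 6 do not apply. Whether complex basis pursuit denoise reduces to complex basis pursuit in the sense of Theorem 1.1 is a natural next question.
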